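\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\Res}{Res}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\begin{frontmatter}
\title{Sharp Factorization of Positive Semidefinite $C^{2m}$ Matrix Functions on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q$ be a real symmetric positive semidefinite $n\times n$ matrix function of class $C^{2m}$ on the real line. We prove that
$$Q(t)=G(t)^TG(t),\qquad \|G^{(m)}\|_\infty^2\le C(m,n)\,\|Q^{(2m)}\|_\infty,$$
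for a real $(n+1)\times n$ matrix function $G$ of class $C^m$. In the complex Hermitian case the factor can be taken square. Nothing is assumed about the rank or the zeros of $Q$. The class $C^m$ cannot be improved to $C^{m+1}$. For $m\ge2$ the extra real row cannot be dropped, even if $Q$ is $C^\infty$ and $\det Q$ is the square of a $C^{mn-1}$ function. The theorem extends both the minimal factorization of matrix polynomials and Bony's two squares theorem for scalar functions.
\end{abstract}

\begin{keyword}
Positive semidefinite matrix function \sep Fej\'er--Riesz factorization \sep Sums of squares
\MSC[2020] 47A68 \sep 15B48 \sep 26A24
\end{keyword}
\end{frontmatter}

\section{Introduction}

By the matrix Fej\'er--Riesz theorem, an $n\times n$ matrix polynomial of degree $2m$ that is positive semidefinite on $\RR$ equals $G^*G$ for a square complex matrix polynomial $G$ of degree $m$; see the survey \cite{DR}. Over the reals one more row may be needed, and Blekherman, Plaumann, Sinn and Vinzant \cite{BPSV} showed that one is enough. Hanselka and Sinn \cite{HS} proved that, when the determinant is not identically zero, a square real factor exists exactly when the determinant is a square. Gift and Woerdeman \cite{GW} made this constructive by means of a Riccati equation.

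A parallel question asks for factors of differentiable functions, with the number of derivatives in the role of the degree. It arises when a degenerate elliptic operator is to be written as a sum of squares of vector fields. The positive square root of a $C^2$ matrix function is locally Lipschitz \cite{PS}, but even a $C^\infty$ scalar function need not have a $C^2$ square root \cite{Gl,BBCP}. Fefferman and Phong \cite{FP} gained regularity by allowing several squares, and Bony \cite{Bony} proved that every nonnegative $C^{2m}$ function of one variable is a sum of two squares of $C^m$ functions. For matrices, the lifting theorem of Parusi\'nski and Rainer \cite{PR} gives a square $C^1$ factor of every positive semidefinite $C^2$ function of one variable. Korobenko and Sawyer \cite{KS} obtained $C^{2,\alpha}$ factors for matrices that are comparable to their diagonal and satisfy certain differential inequalities. They also found a smooth example in three variables with no $C^{1,\alpha}$ factor.

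Here we prove the matrix form of Bony's theorem, with the same number of rows as for polynomials. Every positive semidefinite $n\times n$ function $Q\in C^{2m}(\RR)$ can be written as
$$Q(t)=G(t)^*G(t),\qquad G\in C^m(\RR),$$
where $G$ is complex of size $n\times n$, or, if $Q$ is real, real of size $(n+1)\times n$. Moreover, $G^{(m)}$ is bounded in terms of $Q^{(2m)}$ alone, with a constant depending on $m$ and $n$. For $m,n\ge2$ we know of no published result that gives a $C^m$ factor of a general $C^{2m}$ function, with any number of rows.

The natural approach is to split off one row at a time by Schur complements, as in \cite{KS}. This loses derivatives near points where all entries of $Q$ almost vanish. Our main idea, presented in Section~\ref{points}, is to approximate $Q$ near finitely many points by a positive semidefinite rational function whose poles are \emph{real} and at most double. Its numerator is factored by the polynomial theorem. At a real pole, positivity determines the norm of the residue of every factor, so the derivative bounds hold whichever factor is chosen. In Section~\ref{nets} we show that a bounded number of points captures the degeneration of all eigenvalues on an interval. Away from these points Schur complements are stable, and in Section~\ref{local} we use them to correct and join approximate factors. The main result is proved in Section~\ref{main}, using a stopping scale of the kind employed in \cite{FP,Bony}. The examples in Section~\ref{examples} show that it is sharp.

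Throughout, $m\ge1$ and $\FF$ is $\RR$ or $\CC$. We put $\delta=1$ if $\FF=\RR$ and $\delta=0$ if $\FF=\CC$. A \emph{factor} of an $n\times n$ function $Q$ is an $(n+\delta)\times n$ function $G$ over $\FF$ with $G^*G=Q$. We write $\|\cdot\|$ for the operator norm and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The constants implicit in $\lesssim$ and $\approx$ depend only on $m$, $n$ and the numerical parameters of the statement being proved. The Taylor polynomial of $Q$ at $x$ of degree $2m-1$ is denoted by $T_x$. We call $Q$ \emph{normalized} if
$$Q\in C^{2m}(\RR),\qquad Q\ge0,\qquad \|Q^{(2m)}\|_\infty\le1.$$
In that case $\|Q(t)-T_x(t)\|\le|t-x|^{2m}$.

\section{Factorization Near Finitely Many Points}\label{points}

We begin with the known result on which the paper rests.

\begin{thm}[\cite{DR} for $\CC$; \cite{BPSV} and {\cite[Corollary 2.8]{HS}} for $\RR$]\label{poly}
A matrix polynomial over $\FF$ of degree at most $2k$ that is positive semidefinite on $\RR$ has a polynomial factor of degree at most $k$.
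\end{thm}

For a real polynomial $S$ with $\det S\not\equiv0$, such a factor is found by applying the algorithm of \cite{GW} to $S\oplus\det S$ and deleting the last column.

\begin{defn}
The \emph{Bures distance} of two positive semidefinite $n\times n$ matrices is
$$\beta(A,B)=\min\{\|X-Y\|_F:\ X^*X=A,\ Y^*Y=B\},$$
where $X,Y\in\FF^{N\times n}$ for any fixed $N\ge n$.
\end{defn}

We recall its standard properties (see \cite{BJL}). It is a metric, and $\beta(A,B)\lesssim\|A-B\|^{1/2}$. In the minimum, $Y$ may be fixed in advance. For any $X,Y$ as above,
\begin{equation}\label{bures}
\beta(A,B)^2=\|X\|_F^2+\|Y\|_F^2-2\|XY^*\|_{\rm tr},
\end{equation}
where the last norm is the sum of the singular values.

The constants in the next result do not depend on the spacing of the points.

\begin{prop}\label{finite}
Let $Q$ be normalized, let $x_1<\dots<x_\nu$, and let $d$ denote the distance to $\{x_1,\dots,x_\nu\}$. There are a set $\PP\subset\RR$ with $m(\nu-1)$ elements and a smooth $W:\RR\to\FF^{(n+\delta)\times n}$ such that $\|W^{(m)}\|_\infty\lesssim1$ and
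$$\beta\big(Q(t),W(t)^*W(t)\big)\lesssim d(t)^m\Big(1+\frac{d(t)}{\dist(t,\PP)}\Big),\qquad t\in\RR\setminus\PP.$$
\end{prop}

\begin{proof}
Put $\ell_i=x_{i+1}-x_i$ and $\PP_i=\{x_i+j\ell_i/(m+1):1\le j\le m\}$. Let $\PP=\bigcup_i\PP_i$ and
$$\pi(t)=\prod_i(t-x_i)^m,\qquad q(t)=\prod_{p\in\PP}(t-p),\qquad g=\pi/q.$$
Suppose $\zeta\in\CC$ and $x_i\le\re\zeta\le x_{i+1}$. Pair the points of $\PP_k$ with $x_k$ if $k<i$, and with $x_{k+1}$ if $k>i$. Each pair $(p,x)$ satisfies $1\le|\zeta-x|/|\zeta-p|\le m+1$. The unpaired part of $g$ is $(\zeta-x_i)^m(\zeta-x_{i+1})^m/\prod_{p\in\PP_i}(\zeta-p)$, and here $|\zeta-p|\le\max(|\zeta-x_i|,|\zeta-x_{i+1}|)$. If $\re\zeta\notin[x_1,x_\nu]$, the same pairing leaves only $(\zeta-x_1)^m$ or $(\zeta-x_\nu)^m$. Hence
\begin{equation}\label{g}
|g(\zeta)|\ge d(\zeta)^m\quad(\zeta\in\CC),\qquad
|g(t)|\lesssim\frac{d(t)^m\ell_i}{\dist(t,\PP_i)}\quad(x_i\le t\le x_{i+1}),
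\end{equation}
and $|g(t)|\lesssim d(t)^m$ for all other real $t$. In particular, $|g|\lesssim d^m(1+d/\dist(\cdot,\PP))$ on $\RR$.

Write $T_i=T_{x_i}$. The sum over $i$ of the principal part of $T_i/g^2$ at $x_i$ has the form $H/\pi^2$, where $H$ is a Hermitian matrix polynomial over $\FF$ of degree less than $2m\nu$. We claim that
\begin{equation}\label{Lambda}
\Lambda(t):=\frac{Q(t)}{g(t)^2}-\frac{H(t)}{\pi(t)^2}\qquad\text{satisfies}\qquad\|\Lambda(t)\|\lesssim1
\end{equation}
for real $t$ with $\pi(t)q(t)\ne0$. Let $x_k$ be a point nearest to $t$, and put $\psi(\zeta)=g(\zeta)^{-2}(\zeta-t)^{-1}$. Then $H(t)/\pi(t)^2=-\sum_i\Res_{x_i}T_i\psi$. The residues of $T_k\psi$ sum to zero, since this function is $O(|\zeta|^{-2})$ at infinity. Thus
$$\Lambda(t)=\frac{Q(t)-T_k(t)}{g(t)^2}+\sum_i\Res_{x_i}\,(T_i-T_k)\psi.$$
The first term has norm at most $1$ by \eqref{g}. The second equals
$$\sum_{j\ge k}\ \sum_{i>j}\Res_{x_i}\,(T_{j+1}-T_j)\psi\ -\ \sum_{j<k}\ \sum_{i\le j}\Res_{x_i}\,(T_{j+1}-T_j)\psi .$$
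Up to a numerical constant, each inner sum is the integral of $(T_{j+1}-T_j)\psi$ along a vertical line. We take $\re\zeta=x_j+3\ell_j/4$ if $j\ge k$, and $\re\zeta=x_j+\ell_j/4$ if $j<k$. The line then separates $t$ from the points in the sum. At height $y$ on this line, $d(\zeta)$ and $|\zeta-t|$ are $\gtrsim\ell_j+|y|$. Expanding at $x_{j+1}$ and using Taylor's theorem gives
$$\|T_{j+1}(\zeta)-T_j(\zeta)\|\lesssim\ell_j(\ell_j+|y|)^{2m-1}.$$
So each integral is $\lesssim\int\ell_j(\ell_j+|y|)^{-2}\,dy=2$, which proves \eqref{Lambda}.

Choose $K\approx1$ with $\|\Lambda\|\le K$, and set $S=H+K\pi^2I$. Then
\begin{equation}\label{S}
S/q^2=Q+\Delta,\qquad 0\le\Delta=g^2(KI-\Lambda)\le2Kg^2I.
\end{equation}
Thus $S$ is a positive semidefinite polynomial of degree $2m\nu$ with leading coefficient $KI$. Let $M$ be a factor of $S$ from Theorem~\ref{poly}, and expand
$$R:=\frac Mq=R_\infty+\sum_{p\in\PP}\frac{R_p}{t-p}.$$
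Here $R_\infty$ is a polynomial of degree $m$ whose leading coefficient has norm $\sqrt K$. For $p\in\PP_i$, \eqref{g} and \eqref{S} give
$$\|R_p\|^2=\lim_{t\to p}(t-p)^2\|Q(t)+\Delta(t)\|\lesssim\ell_i^{2m+2}.$$
Fix a smooth $\chi$ that equals $1$ near $0$ and vanishes for $|s|\ge1/(2m+2)$. Put
$$W(t)=R_\infty(t)+\sum_i\sum_{p\in\PP_i}\Big(1-\chi\Big(\frac{t-p}{\ell_i}\Big)\Big)\frac{R_p}{t-p}.$$
Every term has $m$th derivative $\lesssim1$. On the support of a cutoff belonging to $\PP_i$ we have $d\approx\ell_i$, so $\|R-W\|\lesssim d^{m+1}/\dist(\cdot,\PP)$. Finally, $\beta(Q,R^*R)\lesssim|g|$ by \eqref{S}, and the triangle inequality completes the proof.
\end{proof}

\section{Choosing the Points}\label{nets}

In this section $Q$ is normalized. We look for a few points away from which its eigenvalues vary slowly.

\begin{defn}
Let $L\ge1$. A pair $(t,r)$ with $r>0$ is \emph{$L$-regular} if
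$$\frac1L\le\frac{\lambda_k(Q(s))+r^{2m}}{\lambda_k(Q(t))+r^{2m}}\le L\qquad\text{for }|s-t|\le r/L,\quad 1\le k\le n.$$
For a nonempty finite subset $Z$ of the closed upper half-plane, put $d_Z(t)=\dist(t,Z)$. We call $Z$ an \emph{$L$-net} for a compact interval $J$ if
\begin{itemize}
\item $Z$ has at most $L$ points, and $d_Z\le L|J|$ on $J$;
\item $(t,d_Z(t))$ is $L$-regular for every $t\in J\setminus Z$.
\end{itemize}
\end{defn}

Replacing $r$ by a comparable number preserves regularity, with a controlled change of $L$.

\begin{prop}\label{net}
There is $L_0=L_0(m,n)$ such that every compact interval has an $L_0$-net.
\end{prop}

\begin{proof}
For $x\in\RR$ put $P_x(s)=T_x(s)+2(s-x)^{2m}I$, so that
\begin{equation}\label{Px}
Q(s)\le P_x(s)\le Q(s)+3(s-x)^{2m}I.
\end{equation}
Let $E_k$ denote the $k$th elementary symmetric function of the eigenvalues, with $E_0=1$. The polynomial $f_x=\prod_{k=1}^nE_k(P_x)$ has degree $D=mn(n+1)$, and its leading coefficient does not depend on $x$. Let $r_1(x)\le\dots\le r_D(x)$ be the distances from $x$ to its complex zeros, and put $r_{D+1}=\infty$. The functions $r_1,\dots,r_D$ are continuous. We make two observations.

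(i) \emph{If $|t-x|\le r$ and $f_x$ has no zero in the disc $|\zeta-t|<r/2$, then $(t,r)$ is $L$-regular with $L\lesssim1$.} Indeed, splitting into linear factors shows that $E_k(P_x(s))\approx E_k(P_x(t))>0$ for $|s-t|\le r/4$. Since $\lambda_k\approx E_k/E_{k-1}$ for positive definite matrices, we get $\lambda_k(P_x(s))\approx\lambda_k(P_x(t))$. Now add $r^{2m}$ and use \eqref{Px}.

(ii) \emph{If $J=J_1\cup J_2$ with $|J_1\cap J_2|\ge c|J|$, and $J_1,J_2$ have $L$-nets $Z_1,Z_2$, then $J$ has an $L'$-net with $L'=L'(L,c,m)$.} Assume that $J_1$ is the left interval. Choose $y\in J_1\cap J_2$ with $|y-\re z|\gtrsim|J|$ for all $z\in Z_1\cup Z_2$, and take
$$Z=\{z\in Z_1:\re z<y\}\cup\{z\in Z_2:\re z>y\}\cup\{y+i|J|\}.$$
Let $t\in J$ with $t\le y$. The points in which $Z$ and $Z_1$ differ are at distance $\gtrsim|J|$ from $t$, while $d_Z(t),d_{Z_1}(t)\lesssim|J|$. So $d_Z(t)\approx d_{Z_1}(t)$. The case $t\ge y$ is symmetric.

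We now prove the following by induction on $j=0,\dots,D$: \emph{if $r_{j+1}\ge c|J|$ on $J$, then $J$ has an $L$-net with $L=L(c,m,n)$.} The case $j=D$ is the proposition. By covering $J$ with boundedly many shorter overlapping intervals and using (ii), we may always assume that $r_{j+1}\ge2|J|$ on $J$.

For $j=0$, take $Z=\{a+i|J|\}$ with any $a\in J$, and apply (i) with $x=t$ and $r=|J|$.

For $j\ge1$, let $x$ minimize $r_j$ on $J$, and put $h=r_j(x)$. If $h\ge|J|/4$, the induction hypothesis applies. So assume $h<|J|/4$. Every zero of $f_x$ is at distance at most $h$ or at least $2|J|$ from $x$. By (i),
\begin{equation}\label{annulus}
(t,|t-x|)\text{ is regular whenever }t\in J\text{ and }|t-x|>2h.
\end{equation}
If $h=0$, take $Z=\{x\}$. Otherwise $J'=J\cap[x-4h,x+4h]$ has length between $4h$ and $8h$, and $r_j\ge h$ on $J'$. By induction it has a net $Z'$. Choose $h'\in[2h,4h]$ such that $x\pm h'$ are at distance $\gtrsim h$ from the real parts of all points of $Z'$, and put
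$$Z=\{z\in Z':|\re z-x|<h'\}\cup\{x+ih\}.$$
Let $t\in J$. If $|t-x|\le h'$, then $d_Z(t)\approx d_{Z'}(t)$ as in (ii). If $|t-x|>h'$, then $d_Z(t)\approx|t-x|$ and \eqref{annulus} applies.
\end{proof}

\section{Joining and Correcting Factors}\label{local}

For a $C^k$ matrix function on an interval $J$, put $\|X\|_k=\max_{j\le k}\sup_J\|X^{(j)}\|$. We will often rescale by
$$Q\mapsto r^{-2m}Q(x+r\,\cdot),\qquad G\mapsto r^{-m}G(x+r\,\cdot).$$
This preserves the bounds on $Q^{(2m)}$ and $G^{(m)}$, but the Taylor polynomials may become very large. The following class allows for this.

\begin{defn}
Let $1/L\le|J|\le2$. A matrix function on $J$ is \emph{$L$-rational} if it equals $M/b$, where $M$ is a matrix polynomial, $b$ is a real polynomial with $1\le b\le L$ on $J$, and both degrees are at most $L$. No bound is imposed on $M$. A function is \emph{$(k,L)$-tame} if it is the sum of an $L$-rational function and a $C^k$ function $E$ with $\|E\|_k\le L$. When $L\lesssim1$ we simply say \emph{rational} and \emph{$k$-tame}.
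\end{defn}

Sums of tame functions are tame, and products of rational functions are rational. We need two operations: the Schur complement of a Hermitian $X$, and the projection off the first column $x$ of an arbitrary $X$. They are
$$\Psi_1(X)=X-\frac{Xe_1e_1^*X}{X_{11}},\qquad\Psi_2(X)=X-\frac{xx^*X}{\|x\|^2}.$$
We call $X_{11}$ and $\|x\|$, respectively, the \emph{pivot}. Note that $\Psi_2(X)^*\Psi_2(X)=\Psi_1(X^*X)$.

\begin{lem}\label{tame}
Let $X$ be $(k,L)$-tame on $J$.
\begin{enumerate}[label=(\roman*)]
\item If $J'\subset J$ is an interval with $|J'|\ge1/L$, then $\|X\|_k\lesssim1+\sup_{J'}\|X\|$.
\item Suppose that $\tau\ge1$, that $\|X\|\le L\tau$ on $J$, and that the pivot is at least $\tau/L$ on $J$. Then $\Psi_i(X)$ is $k$-tame. It is rational if $X$ is.
\end{enumerate}
\end{lem}

\begin{proof}
Write $X=X_0+E$ with $X_0=M/b$, taking Hermitian parts in the case of $\Psi_1$. Part (i) follows from the equivalence of norms on polynomials of bounded degree, applied to $M$ and $b$.

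For (ii), note that $\Psi_i$ is homogeneous of degree one. If the pivot of $X_0$ is $\approx\tau$, then $\Psi_i(X_0)$ has denominator $bM_{11}$ or $b\|Me_1\|^2$. This is comparable to a constant, so $\Psi_i(X_0)$ is rational. That settles the case $E=0$. In general, $\|X\|_k\lesssim\tau$ by (i). If $\tau$ exceeds a suitable constant, the pivot of $X_0+\theta E$ is $\approx\tau$ for $0\le\theta\le1$, and
$$\Psi_i(X)-\Psi_i(X_0)=\int_0^1D\Psi_i\Big(\frac{X_0+\theta E}\tau\Big)[E]\,d\theta$$
has $C^k$ norm $\lesssim1$. If $\tau$ is below that constant, then $\|\Psi_i(X)\|_k\lesssim1$ directly.
\end{proof}

In the inductions below, the columns of our matrices lie in the range of a varying orthogonal projection $\Pi(t)$ of $\FF^N$. If $\|\Pi\|_m\lesssim1$, there is a \emph{frame} $V$ with $V^*V=I$, $VV^*=\Pi$ and $\|V\|_m\lesssim1$. It is obtained by solving $V'=(\Pi'\Pi-\Pi\Pi')V$; see \cite[Section II.4.2]{Kato}.

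The next lemma passes from one factor to another without adding rows.

\begin{lem}\label{join}
Let $1/L\le|J|\le2$, and let $\Pi$ be an orthogonal projection of rank $n+\delta$ with $\|\Pi\|_m\le L$. Let $G_1,G_2$ be $(m,L)$-tame $N\times n$ functions with
$$\Pi G_i=G_i,\qquad G_1^*G_1=G_2^*G_2,\qquad\|G_1-G_2\|_m\le L.$$
Then there is $G\in C^m(J)$ that equals $G_1$ near the left endpoint and $G_2$ near the right endpoint, with $\Pi G=G$, $G^*G=G_1^*G_1$ and $\|G-G_1\|_m\lesssim1$.
\end{lem}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Since $G-G_1$ is to vanish near the left endpoint, we need only bound its $m$th derivative. It is therefore enough to solve the problem on any subinterval and to extend by $G_1$ and $G_2$. We may also replace $G_1$ by $UG_1$, provided that $U$ maps the range of $\Pi$ isometrically to itself, $UG_1=G_1$ near the left endpoint, and $\|UG_1-G_1\|_m\lesssim1$.

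Let $\sigma=\sup\|G_1\|=\sup\|G_2\|$. If $\sigma=0$ there is nothing to prove. Suppose $0<\sigma<1$, so that $\|G_i\|_m\lesssim1$. Pick $x$ with $G_1(x)\ne0$, and let $J_r=x+r(J-x)$. By continuity, $\sup_{J_r}\|G_1\|=r^m$ for some $r\in(0,1)$. After rescaling $J_r$ to $J$, both $G_i$ have supremum $1$ and $m$th derivative $\lesssim1$, so the hypotheses hold again. Thus we may assume $\sigma\ge1$.

By Lemma~\ref{tame}, $\|G_i\|_m\lesssim\sigma$. After permuting columns and passing to a subinterval of length $\gtrsim1$, the first columns of $G_1$ and $G_2$ have a common norm $\gtrsim\sigma$. Let $u$ and $v$ be these columns divided by their norm. Then
$$\|u\|_m+\|v\|_m\lesssim1,\qquad\|u-v\|_m\lesssim1/\sigma.$$

We may assume $\|u-v\|\le1$ pointwise. This is automatic unless $\sigma\lesssim1$. In that case we use that $SO(n+1)$, respectively $U(n)$, is connected and transitive on the unit sphere. Take a path $\Omega$ in this group with $\|\Omega\|_m\lesssim1$ that equals $I$ near the left endpoint and maps $V^*u$ to $V^*v$ at the midpoint. Replace $G_1$ by $V\Omega V^*G_1$, and pass to an interval of length $\gtrsim1$ around the midpoint.

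Let $\theta$ increase smoothly from $0$ on the first third of the interval to $1$ on the last third. Let $w$ be the unit vector in the direction of $u+\theta(v-u)$, and put
$$U=\Big(I-\frac{(u+w)(u+w)^*}{1+w^*u}\Big)(I-2uu^*).$$
Here $\re w^*u\ge0$. The matrix $U$ is unitary, preserves the range of $\Pi$, and maps $u$ to $w$. It depends smoothly on $(u,w)$ and equals $I$ when $w=u$. Hence $\|U-I\|_m\lesssim1/\sigma$, and we may replace $G_1$ by $UG_1$.

On the last third, $G_1$ and $G_2$ now have the same first column, and hence $v^*G_1=v^*G_2$. Write $\Psi_2(G_i)=(I-vv^*)G_i=[\,0\ \ \hat G_i\,]$. By Lemma~\ref{tame}, $\hat G_1$, $\hat G_2$ and $\Pi-vv^*$ satisfy the hypotheses with $n-1$ in place of $n$. If $\hat G$ is given by the induction hypothesis, take $G=vv^*G_1+[\,0\ \ \hat G\,]$.
\end{proof}

\begin{lem}\label{patch}
Let $J$ be a closed interval or $\RR$. Let $\rho:\RR\to[0,\infty)$ be $1$-Lipschitz, let $W\in C^m$, and let $0<\kappa\le1$. Suppose that for each $x\in J$ with $\rho(x)>0$ there are a number $\eta(x)>0$ and a $C^m$ factor $G_x$ of $Q$ on $J_x=[x-\kappa\rho(x),x+\kappa\rho(x)]$ such that, on $J_x$,
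$$\|(G_x-W)^{(j)}\|\le\eta(x)\rho(x)^{m-j}\quad(0\le j\le m),\qquad\|W^{(m)}-W^{(m)}(x)\|\le\eta(x).$$
Then $Q$ has a $C^m$ factor $G$ on $J\cap\{\rho>0\}$ with
$$\|(G-W)^{(j)}(t)\|\lesssim\eta^*(t)\rho(t)^{m-j}\quad(0\le j\le m),\qquad\text{where }\ \eta^*(t)=\sup_{|x-t|\le\rho(t)}\eta(x).$$
\end{lem}

\begin{proof}
The map $x\mapsto x+\kappa\rho(x)/2$ is an increasing bijection of $\RR$ whose fixed points are the zeros of $\rho$. In each component of $\{\rho>0\}$ that meets $J$, take the orbit $(x_i)_{i\in\mathbb Z}$ of a point of $J$. The intervals $[x_i,x_{i+1}]$ cover the component, and each lies in $J_{x_i}\cap J_{x_{i+1}}$. On such an interval, $\rho$ is between $\rho(x_i)/2$ and $3\rho(x_i)/2$.

If only one endpoint lies in $J$, use the factor belonging to that endpoint. If both do, rescale the interval to unit length and divide the factors by $\max(\eta(x_i),\eta(x_{i+1}))$. Then $W$ and both factors are within a bounded $C^m$ distance of one polynomial of degree at most $m$. Lemma~\ref{join}, with $\Pi=I$, joins $G_{x_i}$ to $G_{x_{i+1}}$ with the required bounds.
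\end{proof}

We always extend this $G$ by $W$ on the zeros of $\rho$. At such a zero $x$ we have $\rho(t)\le|t-x|$. So the extension is $C^{m-1}$ if $\eta$ is bounded, and it is $C^m$ if $\eta^*$ tends to $0$ at every zero of $\rho$.

We next turn an approximate factor into an exact one. Let $\mathbf S(n)$ be the statement that every normalized $n\times n$ function has a factor $G\in C^m(\RR)$ with $\|G^{(m)}\|_\infty\lesssim1$.

\begin{prop}\label{correct}
Let $J=[-a,a]$ with $1/L\le a\le1$. Let $A\ge0$ be $n\times n$ and $(2m,L)$-tame, and let $Y$ be $N\times n$ and $L$-rational. Let $\Pi$ be an orthogonal projection of rank $n+\delta$ with $\|\Pi\|_m\le L$ and $\Pi Y=Y$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $\max_J(1+\lambda_k(A))\le L\min_J(1+\lambda_k(A))$ for every $k$;
\item $\beta(A,Y^*Y)\le L+L/\dist(\cdot,\PP)$ on $J$, where $\PP$ has at most $L$ points.
\end{enumerate}
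There are $\sigma_0,\kappa>0$, depending only on $L,m,n,N$, with the following property. Assume $\mathbf S(k)$ for $k<n$, and assume either $\mathbf S(n)$ or $\|A(0)\|\ge\sigma_0^2$. Then there is $G\in C^m[-\kappa,\kappa]$ with $\Pi G=G$, $G^*G=A$ and $\|G-Y\|_m\lesssim1$.
\end{prop}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Put $\sigma^2=1+\|A(0)\|$ and $B=Y^*Y$. By (a), $\|A\|\lesssim\sigma^2$. By (b), $\beta(A,B)\lesssim1$ on some subinterval of length $\gtrsim1$. There $\|Y\|\lesssim\sigma$ and $\|A-B\|\lesssim\sigma$. Lemma~\ref{tame}(i) therefore gives, on all of $J$,
\begin{equation}\label{AB}
\|A\|_{2m}\lesssim\sigma^2,\qquad\|Y\|_{2m}\lesssim\sigma,\qquad\|A-B\|_{2m}\lesssim\sigma.
\end{equation}

Suppose first that $\sigma>\sigma_0$, where $\sigma_0$ is large. Permute the indices so that $A_{11}(0)$ is the largest diagonal entry of $A(0)$. By \eqref{AB}, after shrinking $a$ by a bounded factor, we have $A_{11}\approx B_{11}\approx\sigma^2$ on $J$. This requirement fixes $\sigma_0$. Let
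$$u=Ye_1/\|Ye_1\|,\qquad\Phi(X)=e_1^*X/\sqrt{X_{11}}.$$
Then $\|u\|_m\lesssim1$ and $u^*Y=\Phi(B)$. Since $\Phi$ is homogeneous of degree $1/2$,
$$\Phi(A)-\Phi(B)=\int_0^1D\Phi\Big(\frac{B+\theta(A-B)}{\sigma^2}\Big)\Big[\frac{A-B}\sigma\Big]\,d\theta,$$
and this has $C^m$ norm $\lesssim1$ by \eqref{AB}.

Write $\Psi_1(A)=0\oplus\hat A$ and $\Psi_2(Y)=[\,0\ \ \hat Y\,]$. We check that $\hat A$, $\hat Y$ and $\Pi-uu^*$ satisfy the hypotheses with a larger $L$. By Lemma~\ref{tame}(ii), $\hat A$ is tame and $\hat Y$ is rational. Next, $A=E^*(A_{11}\oplus\hat A)E$ for a triangular $E$ with $\|E^{\pm1}\|\lesssim1$, and $\|\hat A\|\lesssim A_{11}$. Hence $\lambda_k(\hat A)\approx\lambda_{k+1}(A)$, which gives (a). For (b), fix $t$ and choose $X$ with $X^*X=A(t)$ and $\|X-Y(t)\|_F=\beta(A(t),B(t))$. Both $X$ and $Y(t)$ have norm $\lesssim\sigma$ and a first column of norm $\approx\sigma$. The projections onto these columns differ by $\lesssim\|X-Y(t)\|/\sigma$. Therefore
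$$\beta\big(\hat A(t),\hat Y(t)^*\hat Y(t)\big)\le\|\Psi_2(X)-\Psi_2(Y(t))\|_F\lesssim\beta(A(t),B(t)).$$

As $\mathbf S(k)$ holds for $k\le n-1$, the induction hypothesis provides $\hat G$. Put $G=u\Phi(A)+[\,0\ \ \hat G\,]$. Since $u^*\hat G=0$, we have $G^*G=A$. Moreover,
$$G-Y=u\big(\Phi(A)-\Phi(B)\big)+[\,0\ \ \hat G-\hat Y\,]$$
has $C^m$ norm $\lesssim1$.

If $\sigma\le\sigma_0$, then $\mathbf S(n)$ is available and all norms in \eqref{AB} are $\lesssim1$. Let $\chi$ be a cutoff supported inside $J$ and equal to $1$ on $[-a/2,a/2]$. Then $\chi^2A$ has a factor $G_0$ with $\|G_0\|_m\lesssim1$. Take $G=VG_0$, where $V$ is a frame for $\Pi$.
\end{proof}

\section{Factorization of Positive Semidefinite Matrix Functions}\label{main}

Our construction may leave isolated points at which the $m$th derivative is discontinuous. We first show how to remove them. Call $x$ \emph{flat} if $Q^{(j)}(x)=0$ for $0\le j\le2m$.

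\begin{lem}\label{repair}
Assume $\mathbf S(k)$ for $k<n$. Let $Q$ be normalized, and suppose that $x$ is not flat. Let $G$ be a $C^{m-1}$ factor near $x$ that is $C^m$ away from $x$, with $\|G^{(m)}\|\le L$. Then $G$ can be changed in an arbitrarily small neighborhood of $x$ into a $C^m$ factor whose $m$th derivative is $\lesssim1$.
\end{lem}

\begin{proof}
Take $x=0$. Write $G(t)=G_0(t)+t^mh(t)$, where $G_0$ is a polynomial of degree less than $m$ and $\|h\|\le L/m!$. Choose $t_j\downarrow0$ such that $h(t_j)$ converges to some $h_0$, and put $\Gamma=G_0+t^mh_0$. We claim that
\begin{equation}\label{littleo}
\beta\big(Q(t),\Gamma(t)^*\Gamma(t)\big)=o(|t|^m)\qquad\text{as }t\to0.
\end{equation}
By construction this holds along $(t_j)$.

Let $T\ne0$ be the Taylor polynomial of $Q$ at $0$ of degree $2m$. By Rellich's theorem \cite[Section II.6]{Kato}, $T$ has analytic eigenvalues and analytic orthonormal eigenvectors near $0$. Each eigenvalue is at least $-o(t^{2m})$. So it is either $O(|t|^{2m+1})$, or it is the square of an analytic function and vanishes to order at most $2m$. At least one is of the second kind. Replacing those of the first kind by $0$, we obtain an analytic $(n+\delta)\times n$ function $X$ with $Q-X^*X=o(t^{2m})$.

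By Rellich's theorem again, the singular values of $X\Gamma^*$ are $|s_i(t)|$, where the $s_i$ are analytic and nonnegative for small $t>0$. By \eqref{bures},
$$\beta(X^*X,\Gamma^*\Gamma)^2\le\|X\|_F^2+\|\Gamma\|_F^2-2\sum_is_i,$$
with equality for small $t>0$. The right side is analytic and is $o(t^{2m})$ along $(t_j)$. Hence it is $O(|t|^{2m+1})$, which proves \eqref{littleo}.

For small $y\ne0$ put $r=|y|/2$ and
$$\omega(y)=|y|+\sup_{0<|t|\le2|y|}\Big(\|Q^{(2m)}(t)-Q^{(2m)}(0)\|+t^{-2m}\beta\big(Q(t),\Gamma(t)^*\Gamma(t)\big)^2\Big).$$
Then $\omega(y)\to0$ as $y\to0$. On $[-1,1]$ consider
$$A(s)=\frac{Q(y+rs)}{\omega(y)r^{2m}},\qquad Y(s)=\frac{\Gamma(y+rs)}{\omega(y)^{1/2}r^m}.$$
These satisfy the hypotheses of Proposition~\ref{correct} with $\Pi=I$ and a constant that may depend on $Q$ but not on $y$. Indeed, tameness and (b) follow from the definition of $\omega$. Condition (a) holds because $Q-X^*X=O(\omega(y)r^{2m})$ on $[y-r,y+r]$, and each eigenvalue of $X^*X$ is either zero or comparable to a power of $|t|$. Also $\|A(0)\|\to\infty$ as $y\to0$, because $T\ne0$.

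So Proposition~\ref{correct} applies for all small $y\neq0$. Use Lemma~\ref{patch} with $W=\Gamma$, $\rho(t)=|t|$ and $\eta=O(\omega^{1/2})$. This gives a $C^m$ factor $\tilde G$ near $0$ whose Taylor polynomial of degree $m$ is $\Gamma$. On a small enough neighborhood, $\|\tilde G^{(m)}\|\le L+1$, and hence $\|\tilde G-G\|\le(2L+1)|t|^m$. These bounds no longer depend on $Q$. For small $\epsilon$, join $G$ to $\tilde G$ on $[-2\epsilon,-\epsilon]$ and $\tilde G$ to $G$ on $[\epsilon,2\epsilon]$, using Lemma~\ref{join} after rescaling.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{mainthm}
Let $m,n\ge1$, and let $Q\in C^{2m}(\RR)$ be a positive semidefinite $n\times n$ matrix function over $\FF$ with $Q^{(2m)}$ bounded. Then $Q=G^*G$ for some $G\in C^m(\RR)$ over $\FF$, of size $(n+1)\times n$ if $\FF=\RR$ and $n\times n$ if $\FF=\CC$, such that
$$\|G^{(m)}\|_\infty^2\le C(m,n)\,\|Q^{(2m)}\|_\infty.$$
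\end{thm}

\begin{proof}
If $Q^{(2m)}=0$, then $Q$ is a polynomial of degree at most $2m-2$, and Theorem~\ref{poly} applies. By homogeneity it remains to prove $\mathbf S(n)$. We assume $\mathbf S(k)$ for $k<n$, the case $k=0$ being trivial. Let $Q$ be normalized.

\medskip
\noindent\emph{Step 1: the stopping scale.} For a constant $K=K(m,n)\ge2$, to be fixed in Step 2, put
$$\rho(t)=\inf\Big\{|t-y|+r:\ y\in\RR,\ r>0,\ \sup_{|s-y|\le r}\|Q(s)\|\le Kr^{2m}\Big\}.$$
The pairs $(0,r)$ with $r$ large are admissible, so $\rho$ is finite and $1$-Lipschitz. By definition,
\begin{equation}\label{big}
\sup_{|s-t|\le r}\|Q(s)\|>Kr^{2m}\qquad\text{for }0<r<\rho(t).
\end{equation}
If $(y,r)$ is admissible, then $\|T_y\|\le(K+1)r^{2m}$ on $[y-r,y+r]$. Hence $\|T_y(t)\|\lesssim K(r+|t-y|)^{2m}$ for all $t$, and it follows that
\begin{equation}\label{small}
\|Q(t)\|\lesssim K\rho(t)^{2m}.
\end{equation}

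\noindent\emph{Step 2: a factor at the stopping scale.} Let $\rho(x)>0$ and $J=[x-\rho(x)/2,x+\rho(x)/2]$, so that $\rho\ge|J|/2$ on $J$. Let $Z$ be an $L_0$-net for $J$ from Proposition~\ref{net}. Apply Proposition~\ref{finite} to the real parts of the points of $Z$ to obtain $W$. The distance to these real parts is at most $d_Z$.

For $t\in J\setminus Z$ put $r=d_Z(t)/(4L_0)$, which is less than $\rho(t)$. On $[-1,1]$ let $A(s)=r^{-2m}Q(t+rs)$, and let $Y$ be the Taylor polynomial of degree $m-1$ of $r^{-m}W(t+rs)$ at $s=0$. These satisfy the hypotheses of Proposition~\ref{correct} with $\Pi=I$. Tameness follows from Taylor's theorem, (a) from the regularity of $(t,d_Z(t))$, and (b) from Proposition~\ref{finite}. The constant $L$ obtained in this way depends only on $m$ and $n$, and not on $K$.

By \eqref{big} and (a), $1+\|A(0)\|\ge K/L$. We fix $K=2L(1+\sigma_0^2)$, so that $\|A(0)\|\ge\sigma_0^2$. Proposition~\ref{correct} now gives a $C^m$ factor $G_t$ of $Q$ on an interval of radius $\approx d_Z(t)$ about $t$, with
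$$\|(G_t-W)^{(j)}\|\lesssim d_Z(t)^{m-j},\qquad0\le j\le m.$$
Lemma~\ref{patch}, with the function $d_Z$ and $\eta\approx1$, joins these into a $C^{m-1}$ function on $J$. Outside the finite set $J\cap Z$ it is a $C^m$ factor with $m$th derivative $\lesssim1$, and by continuity it is a factor on all of $J$. Apply Lemma~\ref{repair} at the points of $Z$ interior to $J$. They are not flat, by \eqref{big}. We obtain a $C^m$ factor on $[x-\rho(x)/4,x+\rho(x)/4]$ with $m$th derivative $\lesssim1$. By \eqref{small} its norm is $\lesssim\rho(x)^m$, so its $j$th derivative is $\lesssim\rho(x)^{m-j}$ for $j\le m$.

\medskip
\noindent\emph{Step 3: a factor away from the flat points.} Apply Lemma~\ref{patch} to the factors from Step 2, with $J=\RR$ and $W=0$. By \eqref{small}, $Q$ vanishes on the zeros of $\rho$. So we obtain a $C^{m-1}$ factor on $\RR$ that is $C^m$ on $\{\rho>0\}$, with $m$th derivative $\lesssim1$.

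Let $F$ be the closed set of flat points. An accumulation point of zeros of $Q$ is flat. Thus every zero of $\rho$ outside $F$ is isolated, and we can apply Lemma~\ref{repair} in disjoint neighborhoods of these zeros. We have shown that \emph{every normalized $n\times n$ function has a $C^m$ factor outside its flat points, with $m$th derivative $\lesssim1$.} If $F$ is empty, we are done.

\medskip
\noindent\emph{Step 4: the flat points.} Let $\rho_F=\dist(\cdot,F)$. For $x\notin F$ put
$$\mu(x)=\sup_{|s-x|\le\rho_F(x)}\|Q^{(2m)}(s)\|.$$
The interval $|s-x|\le\rho_F(x)$ contains a flat point. So $0<\mu(x)\le1$, and $\|Q^{(j)}\|\lesssim\mu(x)\rho_F(x)^{2m-j}$ on this interval for $j\le2m$. Let $\chi$ be a standard cutoff supported in the interval and equal to $1$ on its middle half. Then $\|(\chi^2Q)^{(2m)}\|_\infty\lesssim\mu(x)$.

Apply the conclusion of Step 3 to a multiple of $\chi^2Q$. It gives a $C^m$ factor $G_x$ of $Q$ on $|s-x|\le\rho_F(x)/4$ with $\|G_x^{(j)}\|\lesssim\mu(x)^{1/2}\rho_F(x)^{m-j}$ for $j\le m$. Use Lemma~\ref{patch} once more, with $\rho_F$, $W=0$ and $\eta\approx\mu^{1/2}$. Since $Q^{(2m)}$ is continuous and vanishes on $F$, the function $\eta^*$ tends to $0$ at every point of $F$. The resulting factor is therefore $C^m$ on $\RR$, and its $m$th derivative is $\lesssim1$.
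\end{proof}

The hypotheses can be varied as follows.

\begin{cor}
Let $Q$ be a positive semidefinite $n\times n$ matrix function over $\FF$. In each case below, $Q$ has a factor $G$ of the size given in Theorem~\ref{mainthm} with the stated property.
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is $C^{2m}$ on an open interval, bounded or not, then $G$ is $C^m$ there.
\item If $Q$ is $C^{2m}$ on $\RR$ and $1$-periodic, then $G$ is $C^m$ and $1$-periodic.
\item If $Q\in C^{2m-1}(\RR)$ and $Q^{(2m-1)}$ is $M$-Lipschitz, then $G\in C^{m-1}(\RR)$ and $G^{(m-1)}$ is $\sqrt{C(m,n)M}$-Lipschitz.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), the theorem applied to cutoffs of $Q$ gives a factor on every compact subinterval. Join these by Lemma~\ref{join} on a locally finite family of disjoint short intervals. No uniform bound is needed, and any two $C^m$ factors satisfy the hypotheses of that lemma for some $L$.

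For (ii), take a factor $G$ on $\RR$, join $G(t)$ to $G(t-1)$ on $[0,1]$, and extend periodically.

For (iii), convolve $Q$ with a nonnegative approximate identity and apply the theorem. The resulting factors are locally uniformly bounded, and their $m$th derivatives are at most $\sqrt{C(m,n)M}$. The Arzel\`a--Ascoli theorem gives the desired limit.
\end{proof}

\section{Sharpness}\label{examples}

\subsection{Examples}

The first example concerns the number of derivatives.

\begin{example}
The function $Q(t)=|t|^{2m+3/2}I$ is $C^{2m+1}$. If $Q=G^*G$, with any number of rows, then $\|G(t)\|=|t|^{m+3/4}$. A $C^{m+1}$ function that is $o(|t|^m)$ is $O(|t|^{m+1})$. So $G$ is not $C^{m+1}$.
\end{example}

The second concerns the number of real rows. For $m=1$, a square real factor exists by \cite{PR}. For $m\ge2$ the extra row is needed, and the determinant criterion of \cite{HS,GW} does not carry over to $C^m$ factors. We use a rescaling argument in the style of \cite{Gl,BBCP}.

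\begin{example}
Let $m\ge2$ and $n\ge1$. We construct a real positive semidefinite $Q\in C^\infty(\RR)$ with $\det Q=f^2$ and $f\in C^{mn-1}(\RR)$, such that $Q\ne G^TG$ for every real $n\times n$ function $G\in C^m(\RR)$.

For $j\ge1$ put $x_j=2^{-j}$ and $\epsilon_j=2^{-j^2}$. Let $\chi_j(t)=\chi(2^{j+2}(t-x_j))$, where $\chi$ is smooth, supported in $[-1,1]$, and equal to $1$ near $0$. The $\chi_j$ have disjoint supports. With $s_j=(t-x_j)/\epsilon_j$, define
$$Q=\sum_j(j\epsilon_j^m\chi_j)^2\diag(1+s_j^2,1,\dots,1),\qquad f=\sum_j(j\epsilon_j^m\chi_j)^n\sqrt{1+s_j^2}.$$
The $k$th derivative of the $j$th term of $Q$ is $O(j^22^{jk}\epsilon_j^{2m-2})$, which tends to $0$ for every $k$. For $f$ the corresponding bound is $O(j^n2^{jk}\epsilon_j^{mn-\max(k,1)})$, which tends to $0$ for $k\le mn-1$. So $Q$ and $f$ have the stated smoothness, and $\det Q=f^2$.

Suppose that $G$ is a real $n\times n$ function of class $C^m$ with $G^TG=Q$. On each compact set, the functions $G(x_j+\epsilon_js)/(j\epsilon_j^m)$ of $s$ are bounded and have $m$th derivatives $O(1/j)$. A subsequence converges to a real square matrix polynomial $P$ with $P^TP=\diag(1+s^2,1,\dots,1)$. Then $(\det P)^2=1+s^2$, which is impossible.
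\end{example}

\subsection{Remaining Questions}

The constant $C(m,n)$ produced by the proof grows quickly with $n$, and we have not tried to optimize it. In particular, we make no claim about operator-valued functions. We also do not characterize the $C^{2m}$ functions that have a square real $C^m$ factor. The determinant of such a function has a $C^m$ square root, but the last example shows that for $m,n\ge2$ this is not sufficient.

\end{document}
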